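# Sparse Linear Programming below the $\sqrt n$ Barrier via Reweighted Newton Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Many linear programs (LPs) in machine learning have an optimal solution with few non-zeros. Solvers use this to make iterations cheaper, but the guaranteed number of iterations does not benefit. A precise solution takes $O(\sqrt n\log(1/\epsilon))$ linear systems, or $\tilde O(\sqrt r\log(1/\epsilon))$ for a constraint matrix of rank $r$. We show that sparsity of the solution is by itself enough to break this square-root barrier. If a standard-form LP has an optimal solution with $k\le\sqrt n$ non-zeros, a deterministic Newton method with adaptive barrier weights reaches precision $\epsilon$ with a total of $O((nk)^{1/3}(k\log n+\log(1/\epsilon)))$ linear systems, where the scale of the instance enters only inside the logarithm. A randomized variant needs $\tilde O(k\,r^{1/3}(k+\log(1/\epsilon)))$ systems. The matrix is arbitrary, the solution need not be unique, and no starting point or information on the support is required. The same bounds hold for convex quadratic programs over the non-negative orthant, including the Lasso and the dual of the squared-hinge SVM.

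## 1 Introduction

Linear programs from learning and signal recovery are large, yet their solutions usually involve a small part of the problem. Yen, Zhong, Hsieh, Ravikumar and Dhillon [1] made this the basis of a general solver. They call an LP *primal-sparse* if few variables are non-zero at the optimum, and *dual-sparse* if few constraints bind. Their Augmented Lagrangian Method (ALM) turns the LP into bound-constrained quadratic subproblems, which are solved by coordinate descent on an active set. Sparsity lowers the observed cost of an iteration. It does not appear in their iteration bound, which depends polynomially on Hoffman-type constants that can be exponentially large. Their Newton phase, used when high precision is needed, has no global bound. This leaves a basic question: does a sparse solution make an LP provably easier when the matrix is arbitrary?

Interior point methods avoid polynomial dependence on such constants. They solve $O(\sqrt n\log(1/\epsilon))$ linear systems for linear [2] and convex quadratic [3] programs. For LP, Lee and Sidford [4] replaced $n$ by the rank, up to logarithmic factors. These bounds are the same whether the solution has ten non-zeros or $n/2$. The classical central path can in fact require nearly $\sqrt n$ iterations even with $O(\log n)$ non-zero optimal multipliers [5]. Interior point codes that do exploit sparse solutions use them to shrink each linear system [6].

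The exponent $1/3$ is known in more special settings. The width-reduction technique of Christiano et al. [7] gives it for $\ell_1$ and $\ell_\infty$ regression, with polynomial dependence on $1/\epsilon$ [8, 9]. At high precision, exponents of at most $1/3$ are known for $\ell_p$ regression with fixed $1<p<\infty$ [10]. Mądry [11] brought the technique into interior point methods, which led to exponent $1/3+o(1)$ for unit-capacity maximum flow [12]. The closest result to ours is due to Vladu [13], who obtains $\tilde O(n^{1/3})$ iterations for quadratic programs over the orthant whose Hessian is an M-matrix.

Guarantees that rely on sparsity have other restrictions. Clarkson's reweighting algorithm [14] solves subproblems whose size grows with the dimension. Iteratively reweighted least squares converges linearly for basis pursuit under the null space property [15]. Games with sparse equilibria can be solved from few matrix entries, by an algorithm that works over all candidate supports [16]. Finally, an algorithm required to *return* a sparse vector faces hardness results [17, 18].

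In this work, we show that the mere existence of a $k$-sparse solution reduces the factor $\sqrt n$ to $(nk)^{1/3}$, at the price of adding $k\log n$ to the logarithm. The algorithm, Reweighted Newton (RN), solves one linear system with one right-hand side per iteration, so the bound counts all systems solved. It raises the barrier weight of any variable that obstructs a long step. An energy argument in the style of [7, 9, 11] limits how often this is needed. The difficulty for a general matrix is that changing weights can undo earlier progress. We show that progress toward a solution is lost only when weights rise on its support, and an accounting in the style of [14] then bounds the total loss. To our knowledge, this is the first high-precision bound on the total number of linear systems that has exponent below $1/2$ and assumes only a sparse solution.

## 2 Linear Program with a Sparse Solution

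We consider the standard form

$$\min_{x\in\mathbb R^n}\ c^Tx\quad s.t.\quad Ax=b,\ \ x\ge0, \tag{1}$$

where $A$ is $m$ by $n$ and $n\ge2$. Its dual is $\max\{b^Ty: A^Ty\le c\}$. A vector is *$k$-sparse* if it has at most $k$ non-zeros, where $k\ge1$. Our only structural assumption is that (1) has a $k$-sparse optimal solution. By complementary slackness, this holds whenever some dual optimal solution has at most $k$ binding constraints. If (1) comes from an LP with inequalities, the non-zero slacks count toward $k$.

We solve (1) through the more general problem

$$\min_{x\ge0}\ f(x)=c^Tx+\tfrac12\|Bx-d\|^2, \tag{2}$$

where $B$ is any matrix, with columns $B_1,\dots,B_n$. Every convex quadratic has this form up to a constant. Two examples follow.

**Basis Pursuit and Lasso** With $\beta=x^+-x^-$, basis pursuit $\min\{\|\beta\|_1: X\beta=z\}$ becomes (1), and the Lasso $\min\frac12\|X\beta-z\|^2+\lambda\|\beta\|_1$ becomes (2). Here $k$ is the number of selected features. The features may be arbitrarily correlated.

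**Support Vector Machine** For signed examples $z_i$, the problem $\min_\beta\frac12\|\beta\|^2+C\sum_i[1-z_i^T\beta]_+^2$ has the dual

$$\min_{x\ge0}\ \tfrac12\Big\|\sum_ix_iz_i\Big\|^2+\frac{\|x\|^2}{4C}-\sum_ix_i .$$

Here $k$ is the number of support vectors. An $\epsilon$-optimal $x$ gives a classifier $\sum_ix_iz_i$ within distance $\sqrt{2\epsilon}$ of the optimal one.

## 3 Augmented Lagrangian with Reweighted Newton Steps

This section reduces (1) to (2), describes the algorithm for (2), and states its complexity. We write $\mathbf 1$ for the all-ones vector and $\|z\|_M^2=z^TMz$. Products and quotients of vectors are taken coordinate-wise.

### 3.1 A Single Augmented Lagrangian Subproblem

With multiplier zero and penalty $\eta$, the ALM subproblem for (1) is

$$\min_{x\ge0}\ c^Tx+\frac\eta2\|Ax-b\|^2, \tag{3}$$

which is (2) with $B=\sqrt\eta A$ and $d=\sqrt\eta\,b$. Our bounds depend only logarithmically on $\eta$, so one subproblem with a large penalty suffices.

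The minimizer of (3) need not be sparse, even when that of (1) is. We therefore prove a guarantee of a stronger kind: the iterates become as good as *every* sparse non-negative vector, whether or not that vector minimizes $f$.

### 3.2 Solving the Subproblem via Reweighted Newton

The algorithm keeps a point $x>0$ and weights $w>0$, with total $W=\sum_jw_j$. It uses the Newton direction of the barrier function $f(x)-\sum_jw_j\log x_j$. To compute this direction, let $\phi(a,p)=(a-p)^2/a$ and minimize over $y$ the least-squares objective

$$R(y;x,w)=\|y-Bx+d\|^2+\sum_j\phi\big(w_j,\ x_j(c_j+B_j^Ty)\big). \tag{4}$$

The minimizer solves

$$My=B(2x-x^2c/w)-d,\qquad M=I+B\,\mathrm{diag}(x^2/w)\,B^T, \tag{5}$$

which is a regularized form of the usual interior point normal equations. From $y$ we form

$$s=c+B^Ty,\qquad p=xs,\qquad v=\mathbf 1-p/w,\qquad \rho=R(y;x,w)/W. \tag{6}$$

The Newton direction is $\Delta=xv$, so $v_j$ is the relative change proposed for $x_j$. The *energy* $\rho$ is the squared Newton decrement per unit of weight.

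---

**Algorithm 1** Reweighted Newton (RN) for problem (2)

INPUT: $B,c,d$ and a threshold $V$.

Initialization: $x=\mathbf 1$ and $w=w_0\mathbf 1$, where $w_0=\max\{1,\|\nabla f(\mathbf 1)\|_\infty,\|B\|_F^2\}$.

**repeat**

1. Solve (5) and compute (6).
2. If $\rho<4$, set $w\leftarrow w/2$ (a *halving*).
3. If $\rho>100$, set $w\leftarrow 2w$ (a *doubling*).
4. If $4\le\rho\le100$, take a *step* of length $\alpha=1/(2\max\{V,\|v\|_\infty\})$:
   - (a) $x'_j=x_j(1+\alpha v_j)$.
   - (b) $\hat w_j=\max\{w_j,\ |p_j|/V\}+\alpha^2v_j^2w_j$.
   - (c) $w'_j=\hat w_j+\frac1n\sum_i(\hat w_i-w_i)$.
   - (d) $(x,w)\leftarrow(x',w')$.

**until** the iteration budget is spent.

---

Halvings and doublings keep the energy at a constant level. The maximum in (b) raises the weights of variables with large relative change, and the second term in (b) pays for the curvature of the logarithm. Update (c) keeps every weight at least $W/(2n)$. The iterates are not required to stay close to a central path.

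### 3.3 Convergence Analysis

The analysis compares $x$ with a sparse vector $u$ through $G=\sum_jw_ju_j/x_j$. A step of length $\alpha$ makes progress $\alpha$ in a logarithmic potential built from $G$ and $f(x)-f(u)$. Weights outside the support of $u$ do not enter $G$. Weights on the support cannot outgrow $W$, and $\log W$ grows by only $O(1/V)$ per unit of progress, apart from halvings and doublings. Hence $V=O(k)$ protects the progress.

On the other hand, a unit of progress adds $O(V)$ to the energy, while a short step of length $\alpha$ is charged to an energy drop of order $1/(n\alpha^2)$. Balancing the two gives a typical step length of $(nV)^{-1/3}$. The proofs are in the appendix.

Throughout, $V=c_0k$ for a sufficiently large absolute constant $c_0$, and $O(\cdot)$ hides only absolute constants.

**Theorem 1** (Subproblem Iteration Complexity). *The objective $f$ never increases during Algorithm 1. For every $k$-sparse $u\ge0$ and every $\epsilon\in(0,1]$, the iterate satisfies $f(x)\le f(u)+\epsilon$ after*

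$$O\Big(\big((nk)^{1/3}+k\big)L\Big)\ \text{ iterations},\qquad L=k\log n+\log\frac{w_0(n+\|u\|_1)}{\epsilon}. \tag{7}$$

For $k\le\sqrt n$, the first factor is $O((nk)^{1/3})$. Applying Theorem 1 to (3) gives the main result.

**Theorem 2** (Iteration Complexity). *Suppose (1) has a $k$-sparse optimal solution $x^*$, with $k\le\sqrt n$. Let $U\ge2$ bound $\|x^*\|_1$, the Euclidean norm of some dual optimal solution, and the absolute values of all entries of $A,b,c$. For $\epsilon\in(0,1]$, run Algorithm 1 on (3) with $\eta=2(1+U)/\epsilon$. After solving*

$$O\Big((nk)^{1/3}\Big(k\log n+\log\frac{mU}{\epsilon}\Big)\Big) \tag{8}$$

*linear systems, it has a point $x>0$ with $\|Ax-b\|\le\epsilon$ and $c^Tx\le c^Tx^*+\epsilon$.*

Fix any $\gamma>0$. The bound (8) improves on the classical one by a polynomial factor at every precision if $k\le n^{1/8-\gamma}$. Once $\log(1/\epsilon)\ge k\log n$, it does so for all $k\le n^{1/2-\gamma}$. In particular, for integer data of encoding length $\mathcal L\ge n$ and the customary precision $2^{-O(\mathcal L)}$, the bound $O(\sqrt n\,\mathcal L)$ becomes $O((nk)^{1/3}\mathcal L)$.

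### 3.4 Rank Dependence via Leverage Scores

When $A$ has rank $r\ll n$, the bound to beat is the $\tilde O(\sqrt r)$ of [4]. We obtain a cube root here too, by raising weights according to the leverage scores

$$\tau_j(x,w)=\frac{x_j^2}{w_j}\,B_j^TM^{-1}B_j .$$

The procedure is a one-sided form of the Lewis weight iteration [19]. Such weights are used to replace $n$ by the rank in [4, 20].

---

**Algorithm 2** Leverage reweighting, inserted between (b) and (c)

INPUT: $r\ge\max\{1,\mathrm{rank}(B)\}$. Let $\ell=\lceil\log_2 2n\rceil$ and $N_0=V^2r\ell$. Let $W$ be the total weight before the step.

**repeat** $\ell$ times

1. Compute estimates with $\tau_j(x',\hat w)\le\hat\tau_j\le2\tau_j(x',\hat w)$ for all $j$.
2. Double $\hat w_j$ for every $j$ with $\hat\tau_j>N_0\hat w_j/W$.

---

**Theorem 3** (Rank-Dependent Complexity). *With Algorithm 2 inserted, the guarantee of Theorem 1 holds after*

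$$T=O\big(k\,(r\log n)^{1/3}L\big)$$

*iterations. For any $\nu\in(0,1)$, these iterations can be carried out with $O(T\log n\,\log(nT/\nu))$ linear systems and failure probability at most $\nu$. The conclusion of Theorem 2 holds at the same cost, with $L=O(k\log n+\log(mU/\epsilon))$.*

Thus for polylogarithmic $k$, the number of systems is $\tilde O(r^{1/3}\log(1/\epsilon))$ for every shape of $A$.

## 4 Practical Issues

### 4.1 Unknown Sparsity

The algorithm needs only an upper bound on $k$. If none is known, one can run copies with $k=1,2,4,\dots$ up to $2^{\lceil\log_2n\rceil}$ in turn and keep the iterate with the smallest $f$. Theorem 1 then holds for all $k$ at once, at an extra factor $O(\log n)$.

### 4.2 Cost of an Iteration

Apart from system (5), an iteration of Algorithm 1 on (3) costs $O(nnz(A)+m+n)$. A product with $M$ has the same cost. In exact arithmetic, Conjugate Gradient solves (5) with at most $m$ such products, so the method can run in memory linear in the input. Our results assume exact solutions of (5). We have not analyzed finite precision, tuned the constants, or run experiments.

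### 4.3 Scope of the Guarantees

The returned point is as good as every sparse vector but need not itself be sparse, which is consistent with [17, 18]. Theorem 2 does not produce a dual solution. Doing so at the same cost would improve general LP, since for $b=0$ the vector $x^*=0$ is optimal while the dual is an arbitrary feasible system of inequalities.

Because slacks count toward $k$, we obtain no improvement for an LP that has both many zero variables and many non-binding inequalities. The $\ell_1$-regularized SVM and the inverse covariance program in [1] are typically of this kind, and that case remains open.

# A Appendix: Proofs for the Convergence Analysis

Primes denote quantities at the state reached after the current iteration. We take $c_0\ge13$, so $V\ge13$. Lemmas 1–5 use only that $\hat w$ is *at least* the value assigned in (b). They therefore apply with or without Algorithm 2.

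In a step, $\alpha\le1/(2V)$ and $\alpha|v_j|\le1/2$, so $x$ stays positive. With $\hat W=\sum_j\hat w_j$, update (c) gives $W'-W=2(\hat W-W)$ and $w'_j\ge w_j+(W'-W)/(2n)$. Halvings and doublings preserve the ratios $w_j/W$. By induction, every state satisfies

$$w_j\ge W/(2n)\quad\text{for all } j. \tag{9}$$

For a step, we define

$$\tilde w_j=\max\{w_j,|p_j|/V\},\qquad \zeta=\frac{\sum_j(\tilde w_j-w_j)}{W},\qquad \xi=\frac{W'-W}{W}.$$

## A.1 Properties of the Newton Direction

Setting the gradient of (4) to zero gives $y-Bx+d=B\Delta$. Hence $s=\nabla f(x+\Delta)$. Let $g=\nabla f(x)$, $H=B^TB$ and $D=\mathrm{diag}(w/x^2)$. Since $s=g+H\Delta$ and $D\Delta=w/x-s$, we have

$$(H+D)\Delta=w/x-g,\qquad \rho W=\|B\Delta\|^2+\sum_jw_jv_j^2=\Delta^T(H+D)\Delta. \tag{10}$$

**Lemma 1** (Comparison and Descent). *At every state and for every $u$,*

$$s^Tu\le f(u)-f(x)+(1+\sqrt\rho+\rho)W. \tag{11}$$

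*Every step satisfies $f(x')\le f(x)-\alpha W$.*

*Proof.* By (10), $g^T\Delta=\sum_jw_jv_j-\rho W$. Cauchy–Schwarz gives $|\sum_jw_jv_j|\le\sqrt\rho\,W$. Thus

$$-(\rho+\sqrt\rho)W\le g^T\Delta\le-(\rho-\sqrt\rho)W. \tag{12}$$

Let $\hat x=x+\Delta$. Applying convexity at $\hat x$ and then at $x$,

$$f(u)\ge f(\hat x)+s^T(u-\hat x)\ge f(x)+g^T\Delta+s^Tu-s^T\hat x.$$

Also $s^T\hat x=\sum_jw_j(1-v_j)(1+v_j)\le W$. Together with (12), this proves (11).

In a step $\rho\ge4$, so $g^T\Delta\le-\rho W/2$. Since $\alpha\le1/2$,

$$f(x')-f(x)=\alpha g^T\Delta+\tfrac{\alpha^2}2\|B\Delta\|^2\le-\tfrac{\alpha(1-\alpha)}2\rho W\le-\alpha W.\qquad\square$$

**Lemma 2** (Rescaling). *Initially $\rho\le4$. After a halving, $\rho'<49$. After a doubling, $\rho'\le\rho-19$.*

*Proof.* At the initial state, evaluating (4) at $y=B\mathbf 1-d$ gives $\sum_j(w_0-g_j)^2/w_0\le4W$.

Let $\sigma=\|g\|_{(H+D)^{-1}}/\sqrt W$. By (10), $\sqrt{\rho W}=\|w/x-g\|_{(H+D)^{-1}}$. Moreover, $\|w/x\|^2_{(H+D)^{-1}}\le\|w/x\|^2_{D^{-1}}=W$. So $|\sqrt\rho-\sigma|\le1$ at every state.

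A halving replaces $(D,W)$ by $(D/2,W/2)$. Since $H+D/2\succeq(H+D)/2$, we get $\sigma'\le2\sigma<6$, and so $\sqrt{\rho'}<7$.

A doubling gives $\sigma'\le\sigma/\sqrt2$. Since $\sqrt\rho>10$,

$$\sqrt{\rho'}\le(\sqrt\rho+1)/\sqrt2+1\le\sqrt\rho-1.$$

Squaring gives $\rho'\le\rho-19$. $\square$

## A.2 Progress against a Sparse Vector

Fix $\epsilon\in(0,1]$ and a $k$-sparse $u\ge0$ with support $S$. Let $G=\sum_{j\in S}w_ju_j/x_j$ and $\theta=G/W$. At states with $f(x)-f(u)>\epsilon$, define

$$\Psi=\log(1+\theta)+56^2\log\frac{f(x)-f(u)}{\epsilon}+3\sum_{j\in S}\log\frac W{w_j}. \tag{13}$$

All three terms are non-negative. At the initial state, $\theta=\|u\|_1/n$ and $W/w_j=n$. Convexity also gives $f(\mathbf 1)-f(u)\le w_0(n+\|u\|_1)$. So the initial value of $\Psi$ is $O(L)$.

**Lemma 3** (Potential Decrease). *Halvings and doublings leave $\Psi$ unchanged. A step with $f(x')-f(u)>\epsilon$ satisfies*

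$$\Psi'\le\Psi-\alpha+3k\xi .$$

*Proof.* The first claim holds because $\Psi$ depends on $w$ only through $w/W$.

For a step, let $P=\prod_{j\in S}w'_j/w_j$. Each factor satisfies $w'_j/w_j\ge1+\alpha^2v_j^2\ge1$. Since $1/(1-t)\le(1+t)^2$ on $[0,1/4]$, every $j\in S$ has

$$\frac{w'_j}{x'_j}=\frac{w_j}{x_j}\cdot\frac{w'_j}{w_j}\cdot\frac{1-\alpha v_j}{1-\alpha^2v_j^2}\le P^3\,\frac{w_j}{x_j}(1-\alpha v_j).$$

Multiply by $u_j$ and sum over $S$. Using $s_j=w_j(1-v_j)/x_j$, we obtain

$$G'\le P^3\big((1-\alpha)G+\alpha\,s^Tu\big).$$

Let $h=(f(x)-f(u))/W>0$. As $\rho\le100$, inequality (11) gives $s^Tu\le(111-h)W$. Because $W'\ge W$ and $P\ge1$,

$$1+\theta'\le P^3\big((1-\alpha)(1+\theta)+\alpha(112-h)\big).$$

Divide by $1+\theta\ge1$ and take logarithms. Since $h(112-h)\le56^2$,

$$\log\frac{1+\theta'}{1+\theta}\le3\log P-\alpha+\alpha[112-h]_+\le3\log P-\alpha+\frac{56^2\alpha}h.$$

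By Lemma 1, the second term of (13) decreases by at least $56^2\alpha/h$. The third term changes by $3|S|\log(1+\xi)-3\log P$. Adding the three changes proves the claim. $\square$

## A.3 Energy Cost of a Short Step

For a step, let $\delta=\|y'-y\|_{M'}^2/W'$ measure the movement of the least-squares solution. The next lemma shows that the energy pays for this movement and for the raised weights. It also shows that the following step can be short only if the movement is large.

**Lemma 4** (Energy Balance). *Every step satisfies*

$$\rho'+\delta+V^2\zeta\le\rho+550\,\alpha V+\xi. \tag{14}$$

*If $\tau'_j\le Nw'_j/W'$ for all $j$, then also*

$$\|v'\|_\infty\le\tfrac52V+\sqrt{N\delta}. \tag{15}$$

*Proof.* We evaluate the new objective (4) at the old minimizer $y$. The new objective is a quadratic with Hessian $2M'$ and minimum $\rho'W'$. Also $y-Bx'+d=(1-\alpha)B\Delta$. Writing $\bar p_j=x'_js_j=p_j(1+\alpha v_j)$, we get

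$$(\rho'+\delta)W'=R(y;x',w')=(1-\alpha)^2\|B\Delta\|^2+\sum_j\phi(w'_j,\bar p_j). \tag{16}$$

Recall that $\phi(a,p)=a-2p+p^2/a$. We pass from $\phi(w_j,p_j)$ to $\phi(w'_j,\bar p_j)$ in three stages.

First, if $\tilde w_j>w_j$ then $p_j^2/(w_j\tilde w_j)\ge V^2$. So for every $j$,

$$\phi(\tilde w_j,p_j)-\phi(w_j,p_j)=(\tilde w_j-w_j)\Big(1-\frac{p_j^2}{w_j\tilde w_j}\Big)\le(1-V^2)(\tilde w_j-w_j).$$

Second, $|p_j|\le V\tilde w_j$ and $\alpha|v_j|\le1/2$ give

$$\phi(\tilde w_j,\bar p_j)-\phi(\tilde w_j,p_j)=-2\alpha v_jp_j+\frac{p_j^2}{\tilde w_j}(2\alpha v_j+\alpha^2v_j^2)\le5\alpha V|v_jp_j|.$$

Here $\sum_j|v_jp_j|\le\sum_jw_j(|v_j|+v_j^2)\le(\sqrt\rho+\rho)W\le110W$.

Third, $w'_j\ge\tilde w_j$ gives $\phi(w'_j,\bar p_j)-\phi(\tilde w_j,\bar p_j)\le w'_j-\tilde w_j$.

Summing over $j$, the right side of (16) is at most $(\rho-V^2\zeta+550\alpha V+\xi)W$. The left side is at least $(\rho'+\delta)W$. This proves (14).

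For (15), write

$$v'_j=1-\frac{\bar p_j}{w'_j}-\frac{x'_j}{w'_j}B_j^T(y'-y).$$

The first two terms together have absolute value at most $1+\frac32V\le\frac52V$. By Cauchy–Schwarz, the square of the last term is at most $(\tau'_j/w'_j)\|y'-y\|^2_{M'}\le N\delta$. $\square$

## A.4 Overall Iteration Complexity

Consider the first $T$ iterations. Let $T_-$ and $T_+$ count the halvings and doublings among them. Let $\Lambda$, $Z$ and $\Xi$ be the sums of $\alpha$, $\zeta$ and $\xi$ over the steps.

**Lemma 5** (Counting). *Suppose $f(x)-f(u)>\epsilon$ after $T$ iterations, and that*

- *(i) $\tau_j\le Nw_j/W$ for all $j$ after every step;*
- *(ii) $\Xi\le2Z+200(1+T_-+V\Lambda)/V^2$.*

*If $c_0$ is a sufficiently large absolute constant, then $T=O\big((V+(NV)^{1/3})L\big)$.*

*Proof.* By Lemma 1, $f(x)-f(u)>\epsilon$ at all earlier states as well. Until $c_0$ is chosen below, all hidden constants are independent of it. Set

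$$Q=V\Lambda+L+k\Xi,$$

and note that $Q\ge L\ge1$. Summing Lemma 3 gives

$$\Lambda=O(L+k\Xi),\qquad\log(1+\theta)=O(L+k\Xi)\ \text{ at every state}. \tag{17}$$

*Doublings.* By Lemma 2, the quantity $[\rho-49]_+$ is zero initially and after each halving, and each doubling lowers it by at least $19$. By (14), a step raises it by at most $550\alpha V+\xi$. So $19T_+\le550V\Lambda+\Xi$, and $T_+=O(Q)$.

*Halvings.* Consider the state just before the last halving, if there is one. There $\rho<4$, so (9) and (10) give $\|v\|_\infty\le\sqrt{8n}$. Therefore

$$s^Tu=\sum_j\frac{w_ju_j}{x_j}(1-v_j)\ge-\sqrt{8n}\,G.$$

By (11), $\epsilon<7W+\sqrt{8n}\,G\le7\sqrt n\,(1+\theta)W$. At the same state, $W\le nw_0\,2^{T_+-T_-+1}e^{\Xi}$. Taking logarithms and using (17) gives $T_-\le T_++O(L+k\Xi)=O(Q)$.

*Energy.* Sum (14) over the steps and use Lemma 2 for the other iterations. Since the final energy is non-negative,

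$$\sum\delta+V^2Z\le4+49T_-+550V\Lambda+\Xi=O(Q).$$

*Choice of $c_0$.* Hypothesis (ii) now gives $\Xi=O(Q/V^2)$. By (17), $Q=O(VL+kV\Xi)$. Hence, for an absolute constant $C_1$,

$$Q\le C_1VL+C_1\frac kV\,Q.$$

Choosing $c_0\ge2C_1$ gives $Q=O(VL)$. Consequently

$$\Lambda=O(L),\qquad T_++T_-=O(VL),\qquad\sum\delta=O(VL). \tag{18}$$

*Steps.* Let $K=\max\{V,(NV)^{1/3}\}$. A step with $\|v\|_\infty\le4K$ has $\alpha\ge1/(8K)$. There are therefore at most $8K\Lambda=O(KL)$ such steps.

Among the remaining steps, at most $1+T_++T_-$ are not immediately preceded by a step. By (i) and (15), each of the others follows a step with $\delta\ge K^2/N$. By (18), there are $O(NVL/K^2)=O(KL)$ of these. Adding all the counts gives $T=O(KL)$. $\square$

**Proof of Theorem 1.** Monotonicity follows from Lemma 1. Since $M\succeq(x_j^2/w_j)B_jB_j^T$, we have $\tau_j\le1$. So (9) gives hypothesis (i) with $N=2n$. In every step,

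$$\xi=2\zeta+\frac{2\alpha^2}{W}\sum_jw_jv_j^2\le2\zeta+200\alpha^2\le2\zeta+\frac{100\alpha}V,$$

which gives (ii). By Lemma 5, the inequality $f(x)-f(u)>\epsilon$ can persist for only $O((k+(nk)^{1/3})L)$ iterations. $\square$

**Proof of Theorem 2.** Apply Theorem 1 to (3) with $u=x^*$, for which $f(u)=c^Tx^*$. Here $w_0$ is bounded by a polynomial in $m$, $n$, $U$ and $1/\epsilon$, so (7) becomes (8). With $e=\|Ax-b\|$, the iterate satisfies

$$c^Tx+\tfrac\eta2e^2\le c^Tx^*+\epsilon,$$

which gives the bound on the objective.

Let $y^*$ be dual optimal with $\|y^*\|\le U$. Since $x\ge0$ and $A^Ty^*\le c$,

$$c^Tx\ge y^{*T}Ax\ge b^Ty^*-Ue=c^Tx^*-Ue.$$

Therefore $(1+U)e^2/\epsilon\le\epsilon+Ue$. If $e>\epsilon$, the left side would exceed $(1+U)e>\epsilon+Ue$, a contradiction. So $e\le\epsilon$. $\square$

## A.5 Rank-Dependent Complexity

**Proof of Theorem 3.** We verify the two hypotheses of Lemma 5 for valid estimates $\hat\tau_j$, and then show how to compute the estimates. We use two facts about $M$. First, $\sum_j\tau_j=\mathrm{tr}(I-M^{-1})\le r$. Second, $M\succeq I$ acts as the identity on the orthogonal complement of the range of $B$. So if every $x_j^2/w_j$ is multiplied by at most $a\ge1$, then $\log\det M$ increases by at most $r\log a$.

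*Hypothesis (i).* During Algorithm 2, write $\hat M$ for the matrix (5) at $(x',\hat w)$, and let

$$q_j=\frac{W\,\tau_j(x',\hat w)}{N_0\hat w_j}=\frac{W\,x_j'^2\,B_j^T\hat M^{-1}B_j}{N_0\,\hat w_j^2}.$$

At the start, $q_j\le2n$ by (9). In a round, each $B_j^T\hat M^{-1}B_j$ at most doubles. If $\hat w_j$ is doubled, then $q_j$ is at least halved. Otherwise $q_j\le1$ before the round, and $q_j\le2$ after it. After $\ell$ rounds, therefore, $q_j\le2$ for all $j$.

Next we bound the weight added before (c). Since $\sum_jp_j^2/w_j=\sum_jw_j(1-v_j)^2\le121W$,

$$\zeta W\le\sum_{j:\,|p_j|>Vw_j}\frac{|p_j|}V\le\sum_j\frac{p_j^2}{V^2w_j}\le\frac{121W}{V^2}.$$

The second term of (b) adds at most $25W/V^2$. A round that doubles the set $J$ adds

$$\sum_{j\in J}\hat w_j\le\frac{2W}{N_0}\sum_{j\in J}\tau_j\le\frac{2rW}{N_0}, \tag{19}$$

so the $\ell$ rounds add at most $2W/V^2$. In total, $\hat W-W\le148W/V^2\le W$.

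It follows that $W'\le3W$ and, by (9), that $\hat w\le w'\le3\hat w$. Hence $M'\succeq\hat M/3$, and

$$\frac{\tau'_j}{w'_j}\le\frac{3\,\tau_j(x',\hat w)}{\hat w_j}\le\frac{6N_0}W\le\frac{18N_0}{W'}.$$

So (i) holds with $N=18N_0$.

*Hypothesis (ii).* We track $\log\det M\ge0$. Initially it is at most $r$, because $w_0\ge\|B\|_F^2$. A halving increases it by at most $r$. Doublings and update (c) cannot increase it.

Updates (a) and (b) together multiply each $x_j^2/w_j$ by at most $e^{10\alpha V}$. This is clear if $|v_j|\le5V$. Otherwise $|p_j|\ge4Vw_j$, so $\tilde w_j\ge4w_j$ and the factor is at most $9/16$. These two updates therefore increase $\log\det M$ by at most $10\alpha Vr$.

Consequently, all rounds of Algorithm 2 together decrease $\log\det M$ by at most $r(1+T_-+10V\Lambda)$. A round that doubles $J$ decreases it by at least $\frac12\sum_{j\in J}\tau_j$, since $\log\det(I-X)\le-\mathrm{tr}\,X$ for $0\preceq X\prec I$. Let $\chi W$ be the weight that Algorithm 2 adds during a step. By (19),

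$$\sum\chi\le\frac{4r}{N_0}(1+T_-+10V\Lambda)\le\frac{40(1+T_-+V\Lambda)}{V^2}.$$

Each step has $\xi\le2\zeta+100\alpha/V+2\chi$, so (ii) holds.

Lemma 5 with $N=18V^2r\ell$ now gives $T=O(k(r\log n)^{1/3}L)$.

*Computing the estimates.* We use the sketch of [21]. At a pair $(x,w)$, write $M=FF^T$ with $F=[\,I,\ B\,\mathrm{diag}(x/\sqrt w)\,]$. Then $B_j^TM^{-1}B_j=\|F^TM^{-1}B_j\|^2$.

By the Johnson–Lindenstrauss lemma, a normalized Gaussian matrix $\Gamma$ with $O(\log(n/\pi))$ rows preserves any $n$ fixed squared norms up to a factor in $[2/3,4/3]$, except with probability $\pi$. Computing $\Gamma F^TM^{-1}$ takes one linear system per row. The numbers $\frac32(x_j^2/w_j)\|\Gamma F^TM^{-1}B_j\|^2$ are then valid estimates.

In each round of iteration $t$, use a fresh $\Gamma$ with $\pi=\nu/(2\ell t^2)$. By a union bound, all estimates are valid with probability at least $1-\nu$. The first $T$ iterations solve $O(T\log n\,\log(nT/\nu))$ systems. The statement for LP follows exactly as in the proof of Theorem 2. $\square$
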